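# Global convergence of the NGD stepsize for matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive stepsize NGD of Hoai, Vinh and Chung, which uses neither function values nor line search, on nonconvex problems whose gradient is not globally Lipschitz. For low-rank factorization of any nonzero matrix, with the standard balancing term, we prove that the unmodified method converges to a global minimizer for all admissible parameters and almost every pair of starting point and initial stepsize. The rate is eventually linear under a singular value gap. Without the balancing term, we obtain convergence to a global minimizer for almost every such pair whose starting point is small enough and not nearly orthogonal to the leading singular directions. The proofs use two general results. On a coercive weakly convex objective with locally Lipschitz gradient the stepsize has a positive limit, and on a polynomial of degree at least three the method almost never converges to a strict saddle point.

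**Keywords.** gradient descent method, adaptive stepsize, matrix factorization, nonconvex programming, strict saddle point

**Mathematics Subject Classification (2020).** 90C26, 90C30, 65K05

## 1. Introduction

Gradient descent (GD) approaches the smooth problem

$$\min\{f(x):x\in\mathbb R^n\} \tag{P}$$

through the iteration $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$. A basic nonconvex test for any choice of $\lambda_k$ is matrix factorization. Given $A\in\mathbb R^{m_1\times m_2}$ and $r\ge1$, one looks for $U\in\mathbb R^{m_1\times r}$ and $V\in\mathbb R^{m_2\times r}$ minimizing

$$F_0(U,V)=\tfrac12\|UV^T-A\|^2\qquad\text{or}\qquad F(U,V)=F_0(U,V)+\tfrac18\|U^TU-V^TV\|^2. \tag{1}$$

The last term is the usual balancing term [6, 17]. It does not change the optimal products $UV^T$. Both functions have saddle points and unbounded curvature. What is known about GD on such problems depends on the type of stepsize.

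(i) *Prescribed stepsizes.* Global convergence for $F_0$ is proved in [5, 9, 19] for small starting points and small stepsizes, with complexity bounds in [9, 19]. Josz [10] allows any bounded set of starting points, with a stepsize that depends on this set. Large constant stepsizes can produce chaos [12].

(ii) *Line search.* On a coercive analytic function, sufficient decrease gives convergence of the iterates [1], and a variant of Armijo's rule avoids strict saddles for almost every initial stepsize [14]. These methods evaluate $f$ and reject trial points.

(iii) *Adaptive stepsizes without line search.* The method AdGD of Malitsky and Mishchenko [13] and the method NGD of Hoai, Vinh and Chung [8] compute $\lambda_k$ from the secant ratio $\|x^k-x^{k-1}\|/\|\nabla f(x^k)-\nabla f(x^{k-1})\|$. They converge on convex functions with locally Lipschitz gradient. The nonconvex results in [7, 8] require a globally Lipschitz gradient and quasiconvex directional derivatives. The related rules in [18, 20] drop the second condition, but they keep global smoothness and use function values.

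Both [8] and [13] report very good experiments on matrix factorization, yet none of the theorems in (iii) applies to it. Indeed, for $A\neq0$, on the line through the origin and a minimizer each function in (1) is a quartic double well, whose derivative is neither Lipschitz nor quasiconvex. Nonconvex convergence without global Lipschitz continuity is left open in [8]. Three questions have to be answered. 1. Can repeated overshooting drive the stepsize to zero? 2. Can a test that sees only two gradients enforce descent? 3. Can a stepsize that depends on the iterates steer them into a saddle point?

**Contributions:** We answer these questions without changing NGD or restricting its parameters.

(i) If $f$ is coercive and weakly convex with locally Lipschitz gradient, **the stepsize always has a positive limit** $\lambda^*$. The gradients tend to zero whenever $\lambda^*$ is below an explicit threshold (Theorem 2.1).

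(ii) If $f$ is a polynomial of degree at least three, NGD **avoids strict saddle points** for almost every $(x^0,\lambda_0)$ (Theorem 3.1).

(iii) Our main result is that, for every $A\ne0$, every $r$ and almost every $(x^0,\lambda_0)$, NGD **converges to a global minimizer of** $F$ (Theorem 4.1). Neither $x^0$ nor $\lambda_0$ has to be small.

(iv) For $F_0$, the objective tested in [8], we prove convergence to a global minimizer **from generic small starting points** (Theorem 4.2). The same theorem covers symmetric factorization.

To our knowledge, (iii) and (iv) are the first global optimality theorems for a secant stepsize without line search on matrix factorization. The reason behind (iii) is that the method calibrates itself. If $\sigma_1$ is the largest singular value of $A$, an unstable component of the iterate forces $\lambda^*\sigma_1\le2$. On the other hand, the test of NGD implies descent for $F$ up to $\lambda^*\sigma_1=2.09$.

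Section 2 treats weakly convex objectives and Section 3 treats saddle points. Section 4 is devoted to matrix factorization, and Section 5 lists what remains open.

## 2. The NGD stepsize for weakly convex objectives

Throughout, $\nabla f$ is locally Lipschitz, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. We write $f_k=f(x^k)$, $g_k=\nabla f(x^k)$ and $s_k=x^{k+1}-x^k=-\lambda_kg_k$. Two assumptions are used in this section.

**Assumption 1:** $f(x)\to+\infty$ as $\|x\|\to\infty$.

**Assumption 2:** $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, that is,

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\tfrac\rho2\|z-x\|^2\quad\forall x,z. \tag{2}$$

We recall the method of [8], without its stopping test.

**Algorithm 2.1 (NGD)**

> **Step 0.** Fix $0<\eta_1<\eta_0<\frac12$ and a positive summable sequence $\{\varepsilon_k\}$. Given $x^0$ and $\lambda_0>0$, put $\lambda_{-1}=\lambda_0$, $x^1=x^0-\lambda_0g_0$ and $k=1$.
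>
> **Step 1.** If $\lambda_{k-1}\|g_k-g_{k-1}\|>\eta_0\|s_{k-1}\|$, call $k$ a *reset* and put
> $$\lambda_k=\eta_1\|s_{k-1}\|/\|g_k-g_{k-1}\|.$$
> Otherwise put
> $$\lambda_k=\begin{cases}\lambda_{k-1}\min\{1+\varepsilon_{k-1},\sqrt{1+\lambda_{k-1}/\lambda_{k-2}}\}&\text{if }\lambda_{k-1}<\lambda_{k-2},\\ \lambda_{k-1}(1+\varepsilon_{k-1})&\text{if }\lambda_{k-1}\ge\lambda_{k-2}.\end{cases}$$
>
> **Step 2.** Put $x^{k+1}=x^k-\lambda_kg_k$, increase $k$ by one and go to Step 1.

The parameters $\eta_0,\eta_1,\{\varepsilon_k\}$ are arbitrary but fixed from now on. The first lemma collects the part of [8, Section 2] that does not use convexity.

**Lemma 2.1.** *The limit $\lambda^*=\lim\lambda_k$ exists and is finite. It is positive if and only if there are finitely many resets. In that case there is $\bar k$ such that*

$$\lambda_k<\lambda_{k+1}\le\lambda^*,\qquad\|g_{k+1}-g_k\|\le\eta_0\|g_k\|\qquad\forall k\ge\bar k. \tag{3}$$

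*If $\{x^k\}$ is bounded, then $\lambda^*>0$.*

*Proof.* Let $\pi_k=\prod_{i\ge k}(1+\varepsilon_i)$, so that $\pi_k\to1$. The sequence $\lambda_k\pi_k$ is nonincreasing, and each reset multiplies it by less than $\eta_1/\eta_0$. At all other indices $\lambda_k$ increases. This proves all assertions but the last. If $\nabla f$ is $L$-Lipschitz on a ball containing $x^0,\dots,x^k$, induction gives $\lambda_k\ge\min\{\lambda_0,\eta_1/L\}$. □

In [8, 13] boundedness follows from a Lyapunov function centered at a minimizer. Without convexity we let the center move. This adapts the Moreau envelope argument of Davis and Drusvyatskiy [4].

**Lemma 2.2.** *Under Assumptions 1 and 2, $\lambda^*>0$.*

*Proof.* Suppose that $\lambda_k\to0$, and normalize $\min f=0$. Choose $\eta\in(\eta_0,\frac12)$ and put

$$\kappa=\frac1{1-\eta}<2,\qquad c=\frac{\kappa\eta}2,\qquad\delta=1-\frac\kappa2,\qquad\beta=\frac\rho\delta,\qquad u_k=\frac{\lambda_k^2}{\lambda_{k-1}}.$$

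Since $u_{k+1}\le(1+\varepsilon_k)^2\lambda_k\to0$, for all large $k$ we have

$$(1+\varepsilon_{k-1})\eta_0+\rho u_k\le\eta,\qquad\kappa u_{k+1}\le(2-\delta)\lambda_k,\qquad\beta\kappa u_k\le\tfrac12. \tag{4}$$

We consider only such $k$. Every branch of Step 1 gives $\lambda_k\|g_k-g_{k-1}\|\le(1+\varepsilon_{k-1})\eta_0\|s_{k-1}\|$. Hence, by (2) and (4),

$$\begin{aligned}\|s_k\|^2&=-\lambda_k\langle g_k-g_{k-1},s_k\rangle-u_k\langle g_k,s_{k-1}\rangle\\&\le\tfrac\eta2\|s_k\|^2+\tfrac\eta2\|s_{k-1}\|^2+u_k(f_{k-1}-f_k).\end{aligned}$$

Multiplication by $\kappa$ yields

$$(1+c)\|s_k\|^2\le c\|s_{k-1}\|^2+\kappa u_k(f_{k-1}-f_k). \tag{5}$$

For any $z$, inequality (2) also gives

$$\|x^{k+1}-z\|^2\le(1+\rho\lambda_k)\|x^k-z\|^2-2\lambda_k(f_k-f(z))+\|s_k\|^2. \tag{6}$$

Define

$$\Phi_k(z)=f(z)+\beta\Big(\|x^k-z\|^2+c\|s_{k-1}\|^2+\kappa u_k(f_{k-1}-f(z))\Big).$$

Adding (5) and (6), we get

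$$\Phi_{k+1}(z)\le\Phi_k(z)+\beta\Big(\rho\lambda_k\|x^k-z\|^2-(2\lambda_k+\kappa u_k-\kappa u_{k+1})(f_k-f(z))\Big). \tag{7}$$

By (4), $2\lambda_k+\kappa u_k-\kappa u_{k+1}\ge\delta\lambda_k$ and

$$\Phi_k(z)\ge\tfrac12f(z)+\beta\|x^k-z\|^2. \tag{8}$$

So $\Phi_k$ has a minimizer $z^k$. The inequality $\Phi_k(z^k)\le\Phi_k(x^k)$ reads

$$\beta\|x^k-z^k\|^2\le(1-\beta\kappa u_k)(f_k-f(z^k)),$$

which implies $f_k-f(z^k)\ge\beta\|x^k-z^k\|^2$. Since $\delta\beta=\rho$, (7) shows that $\Phi_{k+1}(z^k)\le\Phi_k(z^k)$.

Thus $\min\Phi_k$ is eventually nonincreasing. By (8) and Assumption 1, $\{z^k\}$ and $\{x^k\}$ are bounded. Lemma 2.1 then gives $\lambda^*>0$, a contradiction. □

The second part of the next lemma is related to the symmetry coefficient of $t\mapsto t^4$ computed in [3].

**Lemma 2.3.** *Under Assumptions 1 and 2,*

$$f_k-f_{k+1}\ge\gamma\lambda_k\|g_k\|^2\quad\forall k\ge\bar k \tag{9}$$

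*with $\gamma=1-\eta_0-\rho\lambda^*/2$. If $f$ is a polynomial of degree at most four, (9) also holds with*

$$\gamma=\frac{2\sqrt3-(1+\sqrt3)\eta_0-\rho\lambda^*}{2\sqrt3}.$$

*Proof.* By (2), $f_k-f_{k+1}\ge\lambda_k\langle g_{k+1},g_k\rangle-\frac\rho2\lambda_k^2\|g_k\|^2$. Together with (3), this proves the first claim.

For the second, let $\varphi(t)=f(x^k+ts_k)$. The Gauss quadrature rule on $[0,1]$ with nodes $t_\pm=\frac12\pm\frac{\sqrt3}6$ and weights $\frac12$ is exact for cubics. Applying it to $(1-t)\varphi''(t)$ and to $\varphi''(t)$, we obtain

$$\begin{aligned}\varphi(1)-\varphi(0)&=\varphi'(0)+\tfrac12\big(t_+\varphi''(t_-)+t_-\varphi''(t_+)\big)\\&=\varphi'(0)+t_+\big(\varphi'(1)-\varphi'(0)\big)-\tfrac1{2\sqrt3}\varphi''(t_+).\end{aligned}$$

Here $\varphi'(0)=-\lambda_k\|g_k\|^2$. Moreover, (3) and Assumption 2 give $\varphi'(1)-\varphi'(0)\le\eta_0\lambda_k\|g_k\|^2$ and $-\varphi''(t_+)\le\rho\lambda^*\lambda_k\|g_k\|^2$. It remains to note that $2\sqrt3\,t_+=1+\sqrt3$. □

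**Theorem 2.1.** *Under Assumptions 1 and 2, every run of NGD has finitely many resets and $\lambda^*>0$. Suppose in addition that*

*(a) $\rho\lambda^*<2(1-\eta_0)$, or*

*(b) $f$ is a polynomial of degree at most four and $\rho\lambda^*<2\sqrt3-(1+\sqrt3)\eta_0$.*

*Then $\{x^k\}$ is bounded and $\sum_k\|g_k\|^2<\infty$. If moreover $f$ is a polynomial, $\{x^k\}$ converges to a stationary point.*

*Proof.* The first assertion follows from Lemmas 2.1 and 2.2. Under (a) or (b), inequality (9) holds with $\gamma>0$. Assumption 1 gives boundedness, and summation of (9) gives $\sum_k\|g_k\|^2<\infty$.

For analytic $f$, a theorem of Absil, Mahony and Andrews [1] states that a bounded sequence converges if, for some $\gamma>0$ and all large $k$, $f_k-f_{k+1}\ge\gamma\|g_k\|\|s_k\|$ and $f_k=f_{k+1}$ implies $s_k=0$. Both conditions follow from (9). □

**Remark 2.1.** Some control of $\lambda^*$ is needed. Identify $\mathbb R^2$ with $\mathbb C$, take $\omega=e^{2\pi i/N}$ with $0<|1-\omega|<\eta_0$, and let

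$$f(z)=\operatorname{Re}\Big[\frac{1-\bar\omega}N\Big(2z^N-\frac{z^{2N}}2\Big)\Big]+\frac{|z^N-1|^2}{2N^2}+|z^N-1|^4.$$

The leading term $|z|^{4N}$ ensures Assumptions 1 and 2. At each $N$th root of unity $\zeta$ we have $\zeta-\nabla f(\zeta)=\omega\zeta$ and $\|I-\nabla^2f(\zeta)\|_2=|1-\omega|<1$. These roots therefore form an attracting cycle for the stepsize $1$, along which $\|g_{k+1}-g_k\|=|1-\omega|\,\|g_k\|$. If $\sum_k\varepsilon_k$ is small and $(x^0,\lambda_0)$ is near $(1,1)$, NGD stays near this cycle without any reset. So the structure of the objective must enter in Section 4.

## 3. Limits of NGD for polynomial objectives

A stationary point is *second-order* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. "Almost every" and "null" refer to Lebesgue measure.

Saddle avoidance is known for constant stepsizes [11] and for several prescribed schedules [15]. A convergent run of NGD eventually follows a prescribed schedule, but up to a factor that depends on $x^0$. The next lemma deals with this dependence.

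**Lemma 3.1.** *Let $f$ be a polynomial of degree $d\ge3$. For every $k$ and every null set $Z\subset\mathbb R^n\times(0,\infty)$, the set of $(x^0,\lambda_0)$ with $(x^k,\lambda_k)\in Z$ is null.*

*Proof.* Put $x'=x-\lambda\nabla f(x)$ and

$$p(x,\lambda)=\frac{\nabla f(x)-\nabla f(x')}\lambda,\qquad q=\frac{\|p\|^2}{\|\nabla f(x)\|^2},\qquad\nu=\frac{\eta_1}{\sqrt q}.$$

The map $p$ is polynomial, with $p(x,0)=\nabla^2f(x)\nabla f(x)$. Consider

$$T_1(x,\lambda)=(x',(1+\varepsilon_{k-1})\lambda),\qquad T_2(x,\lambda)=(x',\nu),$$
$$T_3(x,\lambda)=\big(x'-\nu\nabla f(x'),\ \nu\sqrt{1+\nu/\lambda}\big),$$

the last two on the open set where $\nabla f(x)\ne0$ and $p\ne0$. The inequality $\lambda_{k-1}<\lambda_{k-2}$ holds only if $k-1$ is a reset. Hence $(x^k,\lambda_k)$ is one of

$$T_1(x^{k-1},\lambda_{k-1}),\qquad T_2(x^{k-1},\lambda_{k-1}),\qquad T_3(x^{k-2},\lambda_{k-2}).$$

If a $C^1$ map has nonzero Jacobian determinant almost everywhere, preimages of null sets are null. By induction on $k$, it suffices to check this property for the three maps.

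The determinant for $T_1$ is $(1+\varepsilon_{k-1})\det(I-\lambda\nabla^2f(x))$, a nonzero polynomial.

For $T_2$ we may replace the last component by $q$. The determinant is then a rational function, whose value at $\lambda=0$ is

$$J(x)=\partial_\lambda q(x,0)+\langle\nabla_xq(x,0),\nabla f(x)\rangle.$$

For $T_3$ we may replace the last component by its square $\nu^2+\nu^3/\lambda$. Since $\nu^2$ is rational, the determinant has the form $J_+=r_1+r_2\nu$ with rational $r_1,r_2$. Replacing $\nu$ by $-\nu$ in the map gives the determinant $J_-=r_1-r_2\nu$. The product $J_+J_-$ is rational. If $p(x,0)\ne0$, expansion along the last row shows that

$$\lim_{\lambda\to0}\lambda^2J_\pm(x,\lambda)=\mp\nu(x,0)^3\det D\Theta_\pm(x),\qquad\Theta_\pm(x)=x\mp\nu(x,0)\nabla f(x).$$

It is therefore enough to find one point $x$ at which $p(x,0)$, $J(x)$ and $\det D\Theta_\pm(x)$ are all nonzero.

Let $h$ be the homogeneous part of $f$ of degree $d$. The polynomials $t^{-d}f(t\,\cdot)$ tend to $h$ as $t\to\infty$, and their maps are conjugate to those of $f$ by $(x,\lambda)\mapsto(tx,t^{2-d}\lambda)$. By continuity we may assume $f=h$.

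Let $e$ maximize $|h|$ on the unit sphere and put $a=d\,h(e)\ne0$. Then $\nabla h(e)=ae$ and $\nabla^2h(e)e=(d-1)ae$, so $p(e,0)\ne0$. For $t>0$,

$$q(te,\lambda)=\ell(t,\lambda)^2,\qquad\ell=(d-1)at^{d-2}-\tfrac12(d-1)(d-2)a^2t^{2d-4}\lambda+O(\lambda^2).$$

Consequently

$$J(e)=2\ell\,(\partial_\lambda\ell+a\,\partial_t\ell)\big|_{(1,0)}=(d-1)^2(d-2)a^3\ne0.$$

Finally, let $\nu_0=\nu(e,0)=\eta_1/((d-1)|a|)$. The maps $\Theta_\pm$ are positively homogeneous of degree one, so $D\Theta_\pm(e)e=(1\mp\nu_0a)e\ne0$. On the quotient by $\mathbb Re$, their derivatives act as $I\mp\nu_0\nabla^2h(e)$ acts on $e^\perp$.

For a unit vector $v\perp e$, the function $h(e\cos t+v\sin t)$ is a trigonometric polynomial of degree at most $d$, bounded by $|a|/d$. Bernstein's inequality for its second derivative gives $|\langle v,\nabla^2h(e)v\rangle-a|\le d|a|$. Thus $\nu_0\nabla^2h(e)$ has norm at most $\eta_1(d+1)/(d-1)\le2\eta_1<1$ on $e^\perp$. Hence both matrices $D\Theta_\pm(e)$ are invertible. □

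**Theorem 3.1.** *Let $f$ be a polynomial of degree at least three. For almost every $(x^0,\lambda_0)$ the following holds: if $x^k\to\bar x$, then $\nabla f(\bar x)=0$ and all eigenvalues of $\nabla^2f(\bar x)$ lie in $[0,2/\lambda^*]$.*

*Proof.* If $x^k\to\bar x$, Lemma 2.1 gives $\lambda^*>0$, so $\nabla f(\bar x)=0$. It also gives an index $K$ with $\lambda_{k+1}=(1+\varepsilon_k)\lambda_k$ for all $k\ge K$.

For fixed $K$ and $\lambda>0$, put

$$a_j=\lambda\prod_{i=K}^{K+j-1}(1+\varepsilon_i),\qquad a^*=\lim_ja_j,\qquad G_j=\mathrm{id}-a_j\nabla f.$$

Let $Z_K$ be the Borel set of pairs $(x,\lambda)$ for which $G_j\circ\dots\circ G_0(x)$ converges to a point of

$$\mathcal S=\{\bar x:\nabla f(\bar x)=0,\ \|I-a^*\nabla^2f(\bar x)\|_2>1\}.$$

A run violating the theorem has $(x^K,\lambda_K)\in Z_K$ for some $K$. By Lemma 3.1, it suffices to prove that $Z_K$ is null. We use the usual invariant cone argument; compare [15].

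Fix $\lambda$ such that no $1/a_j$ is an eigenvalue of $\nabla^2f(0)$. This excludes countably many values. Each $G_j$ then has a nonzero polynomial Jacobian determinant, so preimages of null sets under $G_j$ are null.

Take $\bar x\in\mathcal S$ and $T=I-a^*\nabla^2f(\bar x)$. Let $E$ be spanned by the eigenvectors of $T$ with eigenvalues of modulus greater than one, and let $1+4\delta$ be the least such modulus. Choose a closed ball $B$ centered at $\bar x$ and an index $j_0$ such that $\|DG_j-T\|_2\le\delta$ on $B$ for $j\ge j_0$.

Write the difference of two points of $B$ as $u+v$ with $u\in E$ and $v\perp E$. Write the difference of their images under $G_j$, $j\ge j_0$, as $u'+v'$ in the same way. If $\|v\|\le\|u\|$, then

$$\|v'\|\le(1+2\delta)\|u\|\le\|u'\|.$$

Hence two points that differ by a nonzero vector of $E$ cannot both remain in $B$ from time $j$ on. The closed set of points that do remain is null by Fubini's theorem.

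The interiors of countably many such balls cover $\mathcal S$, and an orbit converging to a point of $\mathcal S$ eventually remains in one of them. So the section of $Z_K$ at $\lambda$ is null. Fubini's theorem completes the proof. □

## 4. Solving matrix factorization by NGD

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, continued by zeros. For a symmetric $m\times m$ matrix $M$ with eigenvalues $\mu_1\ge\dots\ge\mu_m$, define

$$f_M(W)=\tfrac18\|W^TW\|^2-\tfrac12\langle W,MW\rangle,\qquad W\in\mathbb R^{m\times r}.$$

Up to a constant, this is the symmetric factorization objective $\frac18\|WW^T-2M\|^2$. Expanding the squares in (1) shows that

$$F(U,V)=f_M(W)+\tfrac12\|A\|^2\quad\text{for}\quad W=\begin{pmatrix}U\\V\end{pmatrix},\quad M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}. \tag{10}$$

The nonzero eigenvalues of this $M$ are the numbers $\pm\sigma_i$ with $\sigma_i>0$.

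With $S=\frac12WW^T-M$ and $R=UV^T-A$, we have $\nabla f_M=SW$, $\nabla F_0=(RV,R^TU)$, and

$$\nabla^2f_M(W)[H,H]=\langle H,SH\rangle+\tfrac14\|WH^T+HW^T\|^2, \tag{11}$$

$$\nabla^2F_0(U,V)[H,H]=\|H_UV^T+UH_V^T\|^2+2\langle R,H_UH_V^T\rangle. \tag{12}$$

The following facts are well known [2, 6, 21]. We include their short proofs.

**Lemma 4.1.** *Every second-order stationary point of $f_M$, or of $F_0$, is a global minimizer. Moreover, $\min f_M=-\frac12\sum_{i\le\min\{r,m\}}\max\{\mu_i,0\}^2$.*

*Proof.* Let $W$ be second-order stationary for $f_M$. After right multiplication by an orthogonal matrix, its columns $w_i$ are orthogonal. Since $SW=0$, each nonzero $w_i$ is an eigenvector of $M$ with eigenvalue $b_i=\|w_i\|^2/2$.

Let $v$ be a unit eigenvector of $M$, orthogonal to all $w_i$, with eigenvalue $\mu$. Taking for $H$ the matrix with $i$th column $v$ and other columns zero, we get $b_i-\mu\ge0$ from (11). This also holds when $w_i=0$ and $b_i=0$. Hence the nonzero $b_i$ are the positive numbers among the $r$ largest eigenvalues, and $f_M(W)=-\frac12\sum_ib_i^2$ has the stated value. The function $f_M$ is coercive, so it has a global minimizer, to which the same computation applies.

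Now let $(U,V)$ be second-order stationary for $F_0$. If $R=0$, it is optimal. Otherwise let $u,v$ be unit singular vectors of $-R$ for the singular value $\nu=\|R\|_2$. Since $RV=0$ and $R^TU=0$, we have $U^Tu=0$ and $V^Tv=0$. Formula (12) with $H=(uy^T,vz^T)$ gives

$$\|Vy\|^2+\|Uz\|^2\ge2\nu\langle y,z\rangle\quad\forall y,z\in\mathbb R^r.$$

So $U^TU$ is invertible and $V^TV\succeq\nu^2(U^TU)^{-1}$. Hence $UV^T$ has $r$ singular values that are at least $\nu$. The two terms of $A=UV^T-R$ have orthogonal row spaces and orthogonal column spaces. Thus $UV^T$ is a truncated singular value decomposition of $A$. □

### 4.1. Arbitrary starting points

**Theorem 4.1.** *Let $A\ne0$ and $r\ge1$, and apply NGD to $F$ with any parameters allowed in Step 0. For almost every $(U^0,V^0,\lambda_0)$:*

*(i) $(U^k,V^k)$ converges to a global minimizer of $F$. In particular, $U^k(V^k)^T$ converges to a best approximation of $A$ of rank at most $r$.*

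*(ii) From some index on, $F(U^k,V^k)$ is nonincreasing and $\lambda_k$ increases to a limit $\lambda^*\in(0,1/\sigma_1]$.*

*(iii) If $\sigma_r>\sigma_{r+1}$, the iterates and the objective values converge R-linearly.*

*Proof.* We work with $f=f_M$ from (10). The function $\|W^TW\|^2$ is the fourth power of the Schatten 4-norm, so it is convex. It is also at least $\|W\|^4/r$. Hence Assumptions 1 and 2 hold with $\rho=\sigma_1$. By Theorem 2.1, every run has $\lambda^*>0$ and satisfies (3).

*Every run is bounded.* We have $\langle\nabla f(W),W\rangle\ge\|W\|^4/(2r)-\sigma_1\|W\|^2$. Thus, for $a=\lambda_{\bar k}$, there is $C>0$ such that

$$a\|\nabla f(W)\|\ge4\|W\|\quad\text{whenever }\|W\|\ge C. \tag{13}$$

Suppose that $\|W^k\|\ge C$ for some $k\ge\bar k$. Then

$$\|W^{k+1}\|\ge a\|g_k\|-\|W^k\|\ge\tfrac34a\|g_k\|\ge3C.$$

Applying (13) again gives $\|g_{k+1}\|\ge3\|g_k\|>0$, which contradicts (3).

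*Almost every run has $\lambda^*\sigma_1\le2$.* Let $\xi$ be a unit vector with $M\xi=-\sigma_1\xi$, and put $y^k=(W^k)^T\xi$. The iteration gives the exact recursion

$$y^{k+1}=-\Big((\lambda_k\sigma_1-1)I+\frac{\lambda_k}2(W^k)^TW^k\Big)y^k.$$

Since $(W^k)^TW^k\succeq0$, it follows that $\|y^{k+1}\|\ge(\lambda_k\sigma_1-1)\|y^k\|$. The set $\{W:W^T\xi=0\}$ is null. By Lemma 3.1, almost every run therefore has $y^k\ne0$ for all $k$. For such a run, $\lambda^*\sigma_1>2$ would imply $\|y^k\|\to\infty$, contrary to boundedness.

*Proof of (i) and (ii).* Since $\eta_0<\frac12$,

$$2\sqrt3-(1+\sqrt3)\eta_0>\frac{3\sqrt3-1}2>2\ge\rho\lambda^*.$$

Thus (9) holds with $\gamma>0$, and Theorem 2.1(b) shows that $W^k$ converges to a stationary point $\bar W$. By Theorem 3.1 and Lemma 4.1, $\bar W$ is a global minimizer for almost every run. We have $\min F=\frac12\sum_{i>r}\sigma_i^2=\min F_0$ and $F_0\le F$, so $\bar W$ minimizes $F_0$ as well.

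Rotate the columns of $\bar W$ as in Lemma 4.1, with $\|w_1\|^2=2\sigma_1$. For the unit matrix direction $H$ with first column $w_1/\|w_1\|$ and other columns zero, (11) equals $2\sigma_1$. Theorem 3.1 now gives $2\sigma_1\le2/\lambda^*$.

*Proof of (iii).* If $\sigma_r>\sigma_{r+1}$, the proof of Lemma 4.1 shows that $\bar W$ has full column rank and that the minimizers form the manifold $\mathcal M=\{\bar WO:O^TO=I\}$. Split $H=H_1+H_2$, with the columns of $H_1$ in the range of $\bar W$ and those of $H_2$ orthogonal to it. By (11),

$$\nabla^2f(\bar W)[H,H]\ge\tfrac14\|\bar WH_1^T+H_1\bar W^T\|^2+(\sigma_r-\sigma_{r+1})\|H_2\|^2.$$

The right side vanishes only if $H=\bar WK$ with $K$ skew-symmetric, that is, only on the tangent space of $\mathcal M$. The same holds at every point of $\mathcal M$. Taylor expansion at the nearest point of $\mathcal M$ gives $f-\min f\le C'\|\nabla f\|^2$ near $\mathcal M$.

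By (9), $f_k-\min f$ eventually decreases geometrically. Finally, $\|s_k\|^2\le\lambda^*(f_k-\min f)/\gamma$ for $k\ge\bar k$, so the iterates converge R-linearly. □

**Remark 4.1.** No constant stepsize has property (i). By (13), GD with any constant stepsize $a$ satisfies $\|W^{k+1}\|\ge3\|W^k\|$ from every sufficiently large starting point.

### 4.2. Small starting points

The recursion for $y^k$ depends on the balancing term. Without that term we use a second calibration mechanism: near a saddle at the origin, the test of NGD measures the most negative curvature.

Let $f$ be a polynomial with $\nabla f(0)=0$. Suppose that the largest eigenvalue $\mu$ of $Q=-\nabla^2f(0)$ is positive, and let $\Pi$ be the orthogonal projector onto its eigenspace. For $F_0$ we have $\mu=\sigma_1$. Given $\tau\in(0,1)$ and $\alpha>0$, put

$$\Omega(\tau,\alpha)=\{(x^0,\lambda_0):\ 0<\|x^0\|\le\alpha,\ \ \|\Pi x^0\|\ge\tau\|x^0\|,\ \ \tau\le\lambda_0\le1/\tau\}.$$

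A uniformly random direction satisfies the middle condition with probability tending to one as $\tau\to0$.

**Lemma 4.2.** *For all $\tau\in(0,1)$ and $\delta>0$ there is $\alpha>0$ such that every run of NGD from $\Omega(\tau,\alpha)$ has an index $K$ with $\|x^K\|\le\delta$ and $\lambda_k\le1/(2\mu)$ for all $k\ge K$.*

*Proof.* Suppose that the conclusion fails for a sequence of runs with $\|x^0\|\to0$. All stepsizes are at most $\pi_0/\tau$, where $\pi_k$ is as in Lemma 2.1. For fixed $k$ we therefore have $x^k=O(\|x^0\|)$. In all sufficiently late runs, this gives $\lambda_k\ge a_{\min}:=\min\{\tau,\eta_1/(\|Q\|_2+1)\}$.

Pass to a diagonal subsequence along which, for every $k$,

$$x^k/\|x^0\|\to z^k,\qquad\lambda_k\to a_k\ge a_{\min},$$

and $k$ is either a reset in all late runs or in none of them. Then $g_k/\|x^0\|\to-Qz^k$ and $z^{k+1}=(I+a_kQ)z^k$.

The sequence $a_k\pi_k$ is nonincreasing, and each limiting reset multiplies it by at most $\eta_1/\eta_0$. So there are finitely many limiting resets, $a_k$ has a limit $a$, and $\|Qz^{k+1}\|\le(1+\eta_0)\|Qz^k\|$ for all large $k$. On the other hand,

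$$\|Qz^k\|\ge\mu\|\Pi z^k\|\ge\mu\tau\prod_{i<k}(1+a_i\mu).$$

Comparison of the two growth rates yields $a\mu\le\eta_0<\frac12$.

Choose $K$ with $a_K\pi_K<1/(2\mu)$. All late runs have $\|x^K\|\le\delta$ and $\lambda_k\le\lambda_K\pi_K<1/(2\mu)$ for $k\ge K$, a contradiction. □

The function $F_0$ is neither coercive nor weakly convex, so Section 2 does not apply to it. The next lemma replaces that section. It uses the near conservation of $U^TU-V^TV$ [5], the sum and difference variables of [19], and a uniform length bound as in [10].

**Lemma 4.3.** *For every $A\ne0$ and $r\ge1$ there is $\delta>0$ such that GD on $F_0$, with $\|W^0\|\le\delta$ and arbitrary stepsizes in $(0,1/(2\sigma_1)]$, satisfies $\sum_k\|s_k\|<\infty$.*

*Proof.* After scaling and orthogonal changes of coordinates, $A$ has upper left block $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$ with $1=\sigma_1\ge\sigma_q>0$, and is zero elsewhere. The stepsizes are then at most $\frac12$.

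Let $U_1,V_1$ be the first $q$ rows of $U,V$, and let $U_2,V_2$ be the remaining rows. Put

$$B=\frac{U_1+V_1}2,\quad E=\frac{U_1-V_1}2,\quad P=\frac{U^TU+V^TV}2,\quad D=\frac{U^TU-V^TV}2,$$

and $e=\|E\|+\|U_2\|+\|V_2\|$. One step with stepsize $\lambda$ gives

$$\begin{aligned}B^+&=(1-2\lambda)B+2\lambda\hat B,\qquad\hat B=B-\tfrac12BP+\tfrac12\Sigma B+\tfrac12ED,\\E^+&=E-\lambda(\Sigma E+EP)+\lambda BD,\\U_2^+&=U_2(I-\lambda V^TV),\qquad V_2^+=V_2(I-\lambda U^TU).\end{aligned} \tag{14}$$

*A region of descent.* Consider the compact convex sets $\mathcal K_\epsilon=\{W:\|B\|_2\le1.1,\ e\le\epsilon\}$. On $\mathcal K_0$ we have $P=B^TB$, so

$$\|\hat B\|_2\le\max_{0\le t\le1.1}(t-t^3/2)+0.55=(2/3)^{3/2}+0.55<1.1.$$

On the same set, $\|R\|_2=\|BB^T-\Sigma\|_2\le1.21$. By (12), the largest eigenvalue of $\nabla^2F_0$ is at most $\|U\|_2^2+\|V\|_2^2+\|R\|_2\le3.63$. By continuity, we can fix $\epsilon>0$ such that on $\mathcal K=\mathcal K_\epsilon$

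$$\|\hat B\|_2\le1.1,\qquad\nabla^2F_0\preceq3.8I,\qquad\|U\|_2^2,\ \|V\|_2^2\le2.$$

A step with both endpoints in $\mathcal K$ then satisfies

$$\Delta_j:=f_j-f_{j+1}\ge\tfrac1{20}\|g_j\|\|s_j\|\ge\tfrac1{10}\|s_j\|^2. \tag{15}$$

*A uniform length bound.* The polynomial $F_0$ has a finite nonempty set $\mathcal V$ of critical values. The Łojasiewicz gradient inequality and compactness give $c>0$ and $\theta\in[\frac12,1)$ such that $\|\nabla F_0\|\ge c\operatorname{dist}(F_0,\mathcal V)^\theta$ on $\mathcal K$.

Let $d_j=\operatorname{dist}(f_j,\mathcal V)$. For a nonzero step, use the first bound in (15) if $d_j\ge\Delta_j$, and the second otherwise. In both cases

$$\|s_j\|\le\frac{C\Delta_j}{(d_j+\Delta_j)^\theta}\le C\int_{f_{j+1}}^{f_j}\operatorname{dist}(t,\mathcal V)^{-\theta}\,dt,$$

with $C$ independent of the step. The integrand is integrable on $F_0(\mathcal K)$. Hence there is a constant $L$ such that $\sum_{j<k}\|s_j\|\le L$ whenever $W^0,\dots,W^k\in\mathcal K$.

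*The iterates stay in $\mathcal K$.* Assume that $W^0,\dots,W^k\in\mathcal K$, and let $j\le k$. On $\mathcal K$, the symmetric linear map $H\mapsto H-\lambda(\Sigma H+HP)$ has eigenvalues in $[1-3\lambda,1-\lambda\sigma_q]$. Its norm is therefore at most $1-\lambda\sigma_q$. With $C_1=1.1/\sigma_q$, (14) gives

$$\|E^{j+1}\|\le\max\{\|E^j\|,C_1\|D^j\|\},$$

and it shows that $\|U_2\|$ and $\|V_2\|$ do not increase. Consequently,

$$e_j,\ e_{j+1}\le b_j:=e_0+C_1\max_{i\le j}\|D^i\|.$$

Let a dot denote the increment in step $j$. Since $U^T\dot U=-\lambda_jU^TRV=\dot V^TV$, the first-order terms in $\dot D$ cancel, and

$$\dot D=\dot B^T\dot E+\dot E^T\dot B+\tfrac12(\dot U_2^T\dot U_2-\dot V_2^T\dot V_2).$$

Thus $\|\dot D\|\le2\|s_j\|(e_j+e_{j+1})\le4\|s_j\|b_j$, and $b_{j+1}\le(1+4C_1\|s_j\|)b_j$. It follows that

$$e_{k+1}\le b_k\le b_0\exp(4C_1L).$$

Choose $\delta$ so small that $\|W^0\|\le\delta$ implies $W^0\in\mathcal K$ and $b_0\exp(4C_1L)\le\epsilon$. The first line of (14) gives $\|B^{k+1}\|_2\le1.1$, so $W^{k+1}\in\mathcal K$. By induction all iterates lie in $\mathcal K$, and $\sum_k\|s_k\|\le L$. □

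**Theorem 4.2.** *Let $f$ be either*

*(a) the function $F_0$, with any $A\ne0$ and $r\ge1$, or*

*(b) a coercive polynomial $h(x)-\frac12\langle x,Qx\rangle$, where $h$ is convex, $\nabla h(0)=0$, $\nabla^2h(0)=0$, and the symmetric matrix $Q$ has a positive eigenvalue.*

*For every $\tau\in(0,1)$ there is $\alpha>0$, depending also on $f$ and on the parameters of NGD, such that every run from $\Omega(\tau,\alpha)$ converges to a stationary point. For almost every pair in $\Omega(\tau,\alpha)$ the limit is second-order stationary. It is then a global minimizer if $f=F_0$, or if $f=f_M$ for any symmetric $M$ with $\mu_1>0$.*

*Proof.* In case (a), apply Lemma 4.2 with the $\delta$ of Lemma 4.3. The run has finite length from index $K$ on, so it converges. Its limit is stationary because $\lambda^*>0$ by Lemma 2.1.

In case (b), Assumption 2 holds with $\rho=\mu$. Lemma 4.2 gives $\rho\lambda^*\le\frac12<2(1-\eta_0)$, and Theorem 2.1(a) applies.

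In both cases $f$ has degree at least three. The remaining claims follow from Theorem 3.1 and Lemma 4.1. □

**Remark 4.2.** Case (b) includes the phase retrieval objective $\sum_i(|\langle a_i,z\rangle|^2-|\langle a_i,z^*\rangle|^2)^2$ on $\mathbb C^n$, provided that $z^*\ne0$ and the $a_i$ span $\mathbb C^n$. With at least $Cn\log^3n$ independent complex Gaussian vectors $a_i$, all its second-order stationary points are global minimizers with high probability [16]. On that event, almost every run in Theorem 4.2 recovers $z^*$ up to a phase.

## 5. Conclusion

The NGD stepsize, exactly as proposed in [8], solves balanced matrix factorization globally for almost every starting point and initial stepsize, although it never evaluates the objective or rejects a step. It also solves the unbalanced and symmetric problems from generic small starting points. The results are asymptotic: we do not bound the index of the last reset or the time spent near saddle points, and the radius $\alpha$ in Theorem 4.2 is not explicit. It remains open whether Theorem 4.1 holds for $F_0$ from arbitrary starting points, and whether it holds for AdGD, whose stepsizes need not converge.
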